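\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
{\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title[Exponential convergence fails for the obstacle problem]{Exponential convergence fails for the obstacle problem in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Poisson problem with Gevrey data, high-order finite elements and neural networks converge exponentially. We prove that this fails for the obstacle problem in every dimension $d\ge3$, even if the discretization is fitted to the free boundary. For one Gevrey load and the zero obstacle, every piecewise polynomial of complexity $N$ has error at least $\exp(-(\log N)^C)$, and networks of arbitrary depth with exponentially bounded weights do not converge exponentially unless $\mathrm{NP}\subset\mathrm{P/poly}$. For piecewise polynomials, exponential convergence also fails for uniformly superharmonic obstacles. The reason is that an obstacle problem with polynomial data can evaluate a deep ReLU network. In particular, a polynomial obstacle of degree $N$ in $\R^3$ can have a contact set with $\exp(N^c)$ components, and with $N^{c\log N}$ components if its Laplacian is required to be $-1$.
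\end{abstract}

\maketitle

\section{Introduction}

Contact, filtration and optimal stopping all lead to variational inequalities, of which the obstacle problem is the prototype \cite{KS}. However smooth the data, the second derivatives of its solution generally jump across the free boundary. This limits the order of finite element methods whose meshes ignore that boundary \cite{BHR}.

Nonlinear approximation appears to offer a way out, since an adaptive $hp$ mesh \cite{BS} or a neural network can locate the free boundary. Acosta, Bel\'en, Bersetche and Borthagaray \cite{ABBB} minimize the first-order system least-squares (FOSLS) functional of F\"uhrer \cite{Fuhrer} over networks. They build the constraint into the architecture through a ReLU or a square, allow discontinuous networks for the multiplier, and prove convergence without a rate. For linear problems with analytic or Gevrey data, the benchmark for such methods is \emph{exponential convergence}: an error $\exp(-m^b)$ with $m$ parameters, for some $b>0$ \cite{MOPS,OPS,OSZ}. It is natural to expect the same here. The data are described to accuracy $\eps$ by a power of $\log(1/\eps)$ numbers, and the solution depends on them in a Lipschitz way. Moreover, for analytic data the free boundary is analytic near its regular points \cite{Caffarelli,KN}.

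This paper shows that the expectation is wrong from dimension three on. We reverse the point of view of \cite{ABBB}: instead of using a ReLU to impose the constraint, we use the constraint to implement a ReLU. A polynomial obstacle can place many such units in the cross-section of a slender tube. Along the tube, the solution then follows the output of a deep network. It can oscillate far more often than the data, and it can decide satisfiability.

\subsection{Related work}
Schaeffer \cite{Schaeffer} constructed wild contact sets for $C^\infty$ obstacles; there, each feature of the contact set is already present in the data. Fern\'andez-Real and Yu \cite{FY} showed that contact sets of polynomial thin obstacles approximate any compact subset of the thin space if the degree is unrestricted. Like them, we use steep polynomial ridges to localize contact. When the degree is taken into account, the known planar results point to rigidity: for external fields $|z|^2-H$, with $H$ harmonic and $\partial H$ rational of degree $N\ge3$, Lee and Makarov \cite{LM} proved that a smooth free boundary has at most $2N-2$ components. Hardness results for the Poisson equation \cite{KSZ} concern non-analytic data that themselves encode a computation. We know of no earlier lower bound excluding exponential convergence for the obstacle problem with Gevrey data.

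Several ingredients are borrowed. Iterated tent maps and the counting of oscillations come from Telgarsky \cite{Telgarsky}, and their link with the parabola from Yarotsky \cite{Yarotsky}. Carrying a signal together with its complement is standard for monotone circuits \cite{Goldschlager}. We use the representation of equilibrium measures as superpositions of arcsine laws \cite{BR}, and the principle that thin obstacle problems arise near singular points of the classical one \cite{FS}. The count $N^{c\log N}$ has a combinatorial counterpart for parametric shortest paths; see \cite{GR} and the work of Carstensen discussed there.

\subsection{Organization of the paper}
Section \ref{sec:results} states the results. Section \ref{sec:circuits} realizes planar ReLU circuits by polynomial obstacles. Section \ref{sec:tree} gives an independent construction with $\Delta g=-1$. Section \ref{sec:lower} derives the lower bounds for approximation.

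\section{Formulation and main results}\label{sec:results}

Let $\Omega$ be the unit ball of $\R^d$, $d\ge3$. Given $f,g\in C^\infty(\overline\Omega)$ with $g\le0$ on $\partial\Omega$, let $u$ minimize $\int_\Omega\frac12|\nabla v|^2-fv$ among the $v\in H^1_0(\Omega)$ with $v\ge g$. Then $u$ is continuous and
\begin{equation}\label{eq:obstacle}
u\ge g,\qquad -\Delta u\ge f,\qquad -\Delta u=f\ \text{ outside the contact set }\Lambda:=\{u=g\};
\end{equation}
see \cite{KS}. If $f=0$ and $\Delta g=-1$, then $w=u-g$ solves the classical equation $\Delta w=\chi_{\{w>0\}}$.

We fix $\sigma>1$ and use the Gevrey norm $\|\varphi\|_\sigma:=\sup_\alpha\|\partial^\alpha\varphi\|_{L^\infty(\Omega)}/|\alpha|!^\sigma$. The constants $c,C>0$ depend at most on $d$ and $\sigma$.

\begin{definition}[piecewise polynomials]
The class $\calP_N$ consists of the measurable functions $v$ on $\Omega$ with the following property. Every segment and every circle in $\Omega$ splits into at most $N$ connected pieces, on each of which $v$ agrees with a polynomial of degree at most $N$. We set
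\[
\calE_N(f,g):=\inf\{\|u-v\|_{L^1(\Omega)}:\ v\in\calP_N\text{ or }v-g\in\calP_N\}.
\]
\end{definition}

A piecewise polynomial of degree $m$ on $m$ elements, each described by at most $m$ polynomial inequalities of degree $m$, lies in $\calP_N$ with $N\le m^C$. The elements may thus be curved, anisotropic and fitted to $u$. A network with $m\ge2$ neurons, depth $k$ and fixed piecewise polynomial activations, such as ReLU, square and Heaviside, lies in $\calP_N$ with $\log N=O(k(k+\log m))$. Indeed, each layer multiplies the degree by a constant and the number of pieces by at most $e^{O(k)}m$.

\begin{definition}[polynomial cost]
A sequence $(v_m)$ of functions on $\Omega$ has \emph{polynomial cost} if $v_m$ has Lipschitz constant $\exp(m^{O(1)})$ and, for every $p$, a Boolean circuit of size $(m+p)^{O(1)}$ evaluates $v_m$ within $2^{-p}$ at all points with $p$-bit coordinates.
\end{definition}

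ReLU or SoftPlus networks of any depth, with $m$ real parameters bounded by $2^m$, have polynomial cost: it suffices to round the weights and the intermediate values.

\begin{theorem}[failure of exponential convergence]\label{thm:main}
There is a compactly supported $f$ with $\|f\|_\sigma\le1$ such that, for the obstacle $g=0$:
\begin{enumerate}[1.]
\item $\calE_N(f,0)\ge\exp(-(\log N)^C)$ for all large $N$;
\item if a sequence of polynomial cost satisfies $\|u-v_m\|_{L^1(\Omega)}\le\exp(-m^b)$ for some $b>0$ and all large $m$, then $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

The last inclusion would collapse the polynomial hierarchy \cite{KL}. By contrast, the solution of the Poisson problem with the same load is of Gevrey class, and polynomials of degree $N$ approximate it with error $O(\exp(-cN^{1/\sigma}))$.

Both parts apply to the trial functions $g+d_{\partial\Omega}\,a(v_\Theta)$ of \cite{ABBB}, with $v_\Theta$ a network as above, $d_{\partial\Omega}=1-|X|^2$, and $a(t)=t_+$ or $t^2$. By coercivity \cite[Proposition 2.1]{ABBB}, they also bound the FOSLS loss from below, whatever the quadrature and the optimizer.

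Free boundary theory usually assumes $f+\Delta g\le-c<0$. This does not restore exponential convergence.

\begin{theorem}[uniformly superharmonic obstacles]\label{thm:nondeg}
Let $\eps_N:=\exp(-e^{C\sqrt{\log N}})$, with $C$ large; this decays more slowly than every $\exp(-N^b)$.
\begin{enumerate}[1.]
\item There are polynomial obstacles $g_N$ with $\Delta g_N=-1$, converging to $-X_d^2/2$ locally uniformly in $\mathbb C^d$, such that $\calE_N(0,g_N)\ge\eps_N$ for all large $N$.
\item There are obstacles $g$, with $\|g+X_d^2/2\|_\sigma$ arbitrarily small, such that $\calE_N(0,g)\ge\eps_N$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

The same constructions show that contact sets obey no bound of B\'ezout type.

\begin{theorem}[contact sets]\label{thm:contact}
Let $f=0$ and let $N$ be large.
\begin{enumerate}[1.]
\item For some polynomial obstacle of degree at most $N$, the set $\Lambda$ has at least $\exp(N^c)$ components.
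\item For some polynomial obstacle of degree at most $N$ with $\Delta g=-1$, it has at least $N^{c\log N}$ components.
\end{enumerate}
\end{theorem}

\section{ReLU circuits inside the obstacle problem}\label{sec:circuits}

\subsection{Planar circuits}
The maximum principle only allows positive weights, and a two-dimensional cross-section only allows planar wiring. We first check that such networks remain expressive.

\begin{definition}[planar circuit]
A \emph{planar circuit} is a connected acyclic directed graph drawn in the plane without crossings. One edge $o$ has no head and runs into the unbounded face. At each vertex, the numbers of incoming and outgoing edges are $(0,1)$, $(1,1)$, $(1,2)$ or $(2,1)$. Each edge $e\ne o$ has a weight $w_e>0$ and a threshold $\theta_e(t)$, which is a polynomial of degree at most two, nonnegative on $[-1,3]$. The vertices take the values
\[
F_v(t):=\sum_{e=(v',v)}w_e\max\{\theta_e(t),F_{v'}(t)\},
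\]
and the \emph{output} $F$ is the value of the tail of $o$. The circuit has \emph{size} $k$ if it has at most $k$ vertices, and all $w_e$, $1/w_e$ and coefficients of $\theta_e$ are at most $2^k$ in absolute value.
\end{definition}

The values, and their Lipschitz constants with respect to $t$ and to additive perturbations at the vertices and edges, are at most $2^{O(k^2)}$. Circuits can be placed side by side and their outputs merged. Hence any formula built from outputs by positive linear combinations, addition of constants and positive parts is again an output, up to an additive constant.

\begin{lemma}[sawtooth]\label{lem:saw}
Let $T_j(t):=\dist(2^jt,2\mathbb Z)$. On $[0,1]$ and up to additive constants, $-T_j^2$ and $-(1-T_j)^2$ are outputs of planar circuits of size $O(j)$.
\end{lemma}
\begin{proof}
Put $a_j=-T_j^2$ and $b_j=-(1-T_j)^2$. Since $T_{j+1}=2\min\{T_j,1-T_j\}$,
\[
a_{j+1}=4\max\{a_j,-\tfrac14\}+4\max\{b_j,-\tfrac14\}+1,\qquad b_{j+1}=2a_j+2b_j+1 .
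\]
Start from two edges with thresholds $9+a_0$ and $9+b_0$, and absorb the additive constants, which are $2^{O(j)}$, into the later thresholds. Each step is a four-cycle $a_j,a_{j+1},b_j,b_{j+1}$. Draw these cycles on concentric circles, and join the two copies of $a_{j+1}$, and those of $b_{j+1}$, by radial edges. In the last cycle keep only the desired output.
\end{proof}

Let $p=O(m^3)$ be the number of clauses with three literals in $m$ variables. A 3SAT instance is a vector $\alpha\in\{0,1\}^p$ that selects some of them. Put $t_\alpha:=\sum_{i\le p}\alpha_i2^{-mi}$.

\begin{lemma}[satisfiability]\label{lem:sat}
For large $m$ there are a planar circuit of size $m^{O(1)}$ and a number $\theta_o\geq0$ with the following properties. If $\alpha$ is unsatisfiable, then $F(t)\le\theta_o-\frac13$ whenever $|t-t_\alpha|\le2^{-mp}/4$. If $\alpha$ is satisfiable, then $F(t)\ge\theta_o+\frac13$ for some $t\in[0,1]$ with $|t-t_\alpha|\le2\cdot2^{-m(p+1)}$.
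\end{lemma}
\begin{proof}
For $i\le p+m$, let $\beta_i(t)$ be $1$ if $T_{mi}(t)>\frac12$ and $0$ otherwise. We read $\beta(t)$ as an instance followed by an assignment. For $b\in\{0,1\}$, the function $\lambda_i^b:=(1-4(T_{mi}-b)^2)_+$ takes values in $[0,1]$ and vanishes unless $\beta_i=b$.

Each of the $p$ conditions ``the clause is not selected, or it is satisfied'' involves four bits $i_1,\dots,i_4$. Let $F$ be the sum of $(\lambda_{i_1}^{b_1}+\dots+\lambda_{i_4}^{b_4}-3)_+$ over all conditions and all values $b_1,\dots,b_4$ that fulfil them. By Lemma \ref{lem:saw}, with a separate copy for each occurrence of a $\lambda_i^b$, this is an output up to a constant. We ignore the constant and take $\theta_o=p-\frac12$.

The value $F(t)$ is at most the number of conditions fulfilled by $\beta(t)$. If $\alpha$ is unsatisfiable and $|t-t_\alpha|\le2^{-mp}/4$, then $t\in[0,1]$, because $\alpha\ne0$, and $\beta(t)$ begins with $\alpha$. Hence $F(t)\le p-1$. If instead $\beta$ is $\alpha$ followed by a satisfying assignment, take $t=\sum_i\beta_i2^{-mi}$. Then $|T_{mi}(t)-\beta_i|\le2^{1-m}$ for all $i$, so $F(t)\ge p-O(p4^{-m})$.
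\end{proof}

\subsection{The cross-section}
In the rest of this section $m$ is large and $\poly$ stands for $m^{O(1)}$. We fix a circuit of size $k$, with $m\le k\le\poly$, and a constant $\theta_o\in[0,2^k]$. We set $L:=k^3$ and $r:=e^{2L}$.

A plane graph of degree at most four can be redrawn, with the same faces, along the lines of a square grid of polynomial size \cite{Tamassia}. We dilate such a drawing by $10L$ and carve it, as a system of corridors of width one, out of a solid square block of side $\poly$ centered at the origin. The corridor of $o$ leaves the block. All corners are rounded at unit scale with a fixed profile of Gevrey class $2$. The domain $D\subset\R^2$ consists of the corridors and of the part of the disc $\{|x|<r\}$ outside the block. We add three kinds of objects.
\begin{itemize}
\item \emph{Cuts.} These are segments $\Gamma_i$ across each corridor, at distance $2L$ from its tail and from its head. They divide $D$ into \emph{cells}. On either side of a cut, $\rho$ denotes the distance to the cut and $s\in(0,1)$ the transversal coordinate. The only cut of $o$ is called $\Gamma_o$.
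\item \emph{Gates.} The gate of an edge is the circle inscribed in the square $L+1\le\rho\le L+2$ after its tail cut. For the edge $o$ we also allow a \emph{point gate}, namely the center of that circle. Gates are not removed from $D$.
\item \emph{Attenuators.} On each edge $e\ne o$, we remove from $D$ a closed unit disc centered on the line $\rho=3L$ after the tail cut. Its position on that line will be chosen below.
\end{itemize}

Let $\tau$ solve $-\Delta\tau=1$ in $D$ with $\tau=0$ on $\partial D$. Let $\varphi_j$ be harmonic in each cell, equal to $\sin\pi s$ on $\Gamma_j$, and zero on $\partial D$ and on the other cuts. The domain satisfies a uniform exterior disc condition. Therefore $\tau$ and the $\varphi_j$ are Lipschitz with constant $e^{\poly}$, wherever the attenuators are.

We write $j\to i$ in two cases. If $\Gamma_j$ and $\Gamma_i$ are the tail and head cuts of an edge $e$, we put $w_{ij}=w_e$. If they are an incoming and an outgoing cut at a vertex, we put $w_{ij}=1$. For all other pairs $w_{ij}=0$.

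\begin{lemma}[transmission]\label{lem:trans}
One can place the attenuators and choose amplitudes $e^{-\poly}\le A_i\le e^{-L}$ so that the measure $-\Delta(A_j\varphi_j)$ has on $\Gamma_i$ the density
\begin{equation}\label{eq:flux}
2\pi A_i\big(\delta_{ij}-w_{ij}+O(2^ke^{-L})\big)\sin\pi s .
\end{equation}
Moreover, if $\Gamma_j$ and $\Gamma_i$ are the tail and head cuts of an edge, then $A_i\varphi_i\le e^{-L}A_j\varphi_j$ on its gate.
\end{lemma}
\begin{proof}
Each side of a cut borders a rectangle of length $L'=2L-2$. Let $h\ge0$ be bounded and harmonic there, and vanish for $\rho=0$ and $s=0,1$. Write $h=\sum_lh_l\sinh(l\pi\rho)\sin(l\pi s)$. Since $|\sin l\pi s|\le l\sin\pi s$, we have $|h_l|\sinh(l\pi L')\le lh_1\sinh(\pi L')$. Thus
\begin{equation}\label{eq:mode}
h=h_1\sinh(\pi\rho)\sin(\pi s)\big(1+O(e^{-\pi(L'-\rho)})\big)\quad\text{for }\rho\le L'-1,\qquad h_1\le Ce^{-\pi L'}\sup h .
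\end{equation}
Apply this to $\varphi_j$ next to $\Gamma_i$, $i\ne j$, and to $\varphi_j-\sin(\pi s)\sinh(\pi(L'-\rho))/\sinh(\pi L')$ next to $\Gamma_j$. It follows that the density of $-\Delta\varphi_j$ on $\Gamma_i$ is
\[
2\pi(\delta_{ij}-t_{ij})(1+O(e^{-L}))\sin\pi s,\qquad t_{ii}:=0,\quad t_{ij}:=-\frac1\pi\int_D\nabla\varphi_i\cdot\nabla\varphi_j\in[0,e^{-L}].
\]
It also follows that $\varphi_i\le C\sin\pi s$ on every gate, and that $\varphi_j\ge ce^{-\pi L}\sin\pi s$ on the gate after $\Gamma_j$.

The symmetric coefficients $t_{ij}$ vanish unless the two cuts bound a common cell. If they do, and the attenuators are withdrawn from the corridors, a Harnack chain gives $t_{ij}\ge e^{-\poly}$. For three cuts $i,j,l$ at one vertex, \eqref{eq:mode} and Harnack's inequality for $\varphi_l$ give $c\le t_{il}/t_{jl}\le C$, because the arms have equal length.

We now arrange that
\begin{equation}\label{eq:tuning}
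t_{ij}A_j=w_{ij}A_i\qquad\text{whenever }j\to i .
\end{equation}
At a vertex, these equations determine the amplitudes of its cuts up to a common factor, with ratios at most $e^{\poly}$. Number the vertices so that edges increase the index, and let the largest amplitude at the $q$th vertex be $\omega^{-q}$. Take $\omega=e^{\poly}$ large. Then along each edge $A_i\le e^{-5L}A_j$, which gives the last assertion, and the value of $t_{ij}$ required by \eqref{eq:tuning} is below the unattenuated one. As the attenuator slides across the corridor, $t_{ij}$ varies continuously, by the Lipschitz bound and the maximum principle, and it vanishes once the corridor is blocked. So some position gives \eqref{eq:tuning}. Other cells are not affected.

This proves \eqref{eq:flux} for $j\to i$ and for $j=i$. If $i\to j$, then $t_{ij}A_j/A_i=t_{ij}^2/w_{ji}\le2^ke^{-L}$. If $i$ and $j$ are both incoming or both outgoing at a vertex, then $A_j\le CA_i$, so $t_{ij}A_j/A_i\le Ce^{-L}$.
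\end{proof}

\subsection{The obstacle}
We write points of $\R^d$ as $(x,y)\in\R^2\times\R^{d-2}$. Fix $Y$ with $2^mr\le Y\le e^{\poly}$, and put $t(y):=|y|^2/Y^2-1$ and $R_0:=8Y$. We work in the ball $B_{R_0}$ and rescale later. Let $\mathcal N$ be the union of $\partial D$ and the gates. Define $\Psi=0$ on $\partial D$, and
\[
\Psi(x,y):=A_j\,\theta_e(t(y))\,\varphi_j(x)\quad\text{on the gate of the edge $e$ with tail cut }\Gamma_j .
\]
Let $\eta:=\exp(-m^{C_*})$, where the constant $C_*$ is chosen last. We write $a\preceq b$ if $a\le b+e^{\poly}\eta$, with $\poly$ independent of $C_*$.

\begin{lemma}[polynomial ridges]\label{lem:ridge}
There is a polynomial $g$ of degree $\poly$, with coefficients at most $e^{\poly}$, such that in $B_{R_0}$:
\begin{enumerate}[1.]
\item $g\le0$, and $g+\tau\ge\Psi-\eta$ for $x\in\mathcal N$;
\item if $x\in\overline D$ and $g(x,y)\ge-R_0^2$, then $g(x,y)+\tau(x)\preceq\Psi(x',y)$ for some $x'\in\mathcal N$ with $|x-x'|\le\eta$.
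\end{enumerate}
\end{lemma}
\begin{proof}
Near a gate, $\varphi_j$ and $\tau-s(1-s)/2$ extend harmonically across the straight walls. Let
\[
G:=\sum_e\chi_e(x)\big(A_j\theta_e(t(y))\varphi_j-\tau\big),
\]
where the $\chi_e$ are translates of a Gevrey cutoff that equals one near the gate. Then $G=\Psi-\tau$ on $\mathcal N$. This is nonpositive, because $\tau\ge c\sin\pi s$ on the gates and $A_j\le e^{-L}$.

Consider the boundary curves of the carved block, the boundaries of the attenuators, and the gates. For each of them take a function of Gevrey class $2$ that equals the squared distance to it nearby, is positive elsewhere, and equals one beyond distance one. Let $Q(x)$ be the product of these functions. Only a bounded number of factors differ from one near any point. Hence $Q$ satisfies Gevrey bounds independent of $m$, and $Q\ge c\min\{1,\dist(\cdot,\{Q=0\})\}^C$.

The function $G$ has Lipschitz constant $e^{\poly}$, and $G\le0$ on $\{Q=0\}$. Therefore, for $M=e^{\poly}$ large, $G_M:=G-MQ-\eta/2$ is at most $-\eta/4$ everywhere, and it is less than $-2R_0^2$ at distance more than $\eta$ from $\{Q=0\}$. Away from the circle $|x|=r$, every function within $\eta/8$ of $G_M$ has the two required properties.

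Choose $R_1=\poly$ so that the $3$-neighborhood of the block lies in $\{|x|<R_1/2\}$. Chebyshev expansions of functions of Gevrey class $2$ converge at a root-exponential rate, and $G_M$ is a polynomial in $y$. So there is a polynomial $P$ of degree $N=\poly$ within $\eta/16$ of $G_M/(1-|x|^2/r^2)^2$ for $|x|\le2R_1$, $|y|\le R_0$. For $|x|\ge2R_1$, Bernstein's inequality gives $|P|\le e^{\poly}(|x|/R_1)^N$. Put
\[
g:=(1-|x|^2/r^2)^2\big(P-(|x|/R_1)^{2N'}\big),
\]
with $N'=\poly$ large. For $|x|\le R_1/2$ we have $|g-G_M|\le\eta/8$. For $R_1/2\le|x|\le2R_1$ we have $g<-R_0^2$. For $|x|\ge2R_1$ the second factor is at most $-4^{N'}/2$. There $g\le0$, with equality on $|x|=r$, and $g\ge-R_0^2$ only within distance $\eta$ of that circle.
\end{proof}

We shall use repeatedly the following \emph{locality principle}. Let $D'\subset\{|x|<\varrho\}$ be open, and let $\mathcal Q\subset\R^{d-2}$ be a cube with center $y^0$ and half-side $H$. Suppose that $h\le M$ is continuous on $\overline{D'\times\mathcal Q}$, nonpositive on $\partial D'\times\mathcal Q$, and subharmonic where it is positive. Then
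\begin{equation}\label{eq:local}
h(x,y^0)\le CMe^{-H/\varrho}.
\end{equation}
This follows by comparison with the harmonic function $\cos(x_1/\varrho)\sum_i\cosh((y_i-y_i^0)/\varrho)$. Below we always have $M\le e^{\poly}$ and $H/\varrho\ge c2^m$, so the right side is at most $\eta$.

From now on, $u$ is any continuous function with $-R_0^2\le u\le0$ that satisfies \eqref{eq:obstacle} in $B_{R_0/2}$, with $f=-1$ and the obstacle of Lemma \ref{lem:ridge}. The solution in $B_{R_0}$ with zero boundary values is an example. The function $z:=u+\tau$ is superharmonic in $D\times\{|y|<2Y\}$, and harmonic outside $\Lambda$. By Lemma \ref{lem:ridge},
\begin{equation}\label{eq:z}
z\succeq\Psi\ \text{ on }\mathcal N,\qquad z\le0\ \text{ on }\partial D,\qquad z(x,y)\preceq\Psi(x',y)\ \text{ at contact points},
\end{equation}
where $x'\in\mathcal N$ and $|x-x'|\le\eta$.

\begin{proposition}[realization]\label{prop:real}
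For $x\in\Gamma_o$ and $|y|\le1.6Y$,
\[
|z-A_oF(t(y))\sin\pi s|\preceq2^{-k}A_o\sin\pi s .
\]
\end{proposition}
\begin{proof}
Let $\eps=e^{-L/2}$. For a tail cut $\Gamma_j$, define $\hat\varphi_j$ in the following cell by
\[
\hat\varphi_j:=\min\{\varphi_j,\ C\sin(\pi s)\sinh(\pi\rho)/\sinh(\pi L)\}\quad\text{for }\rho\le L,
\]
and $\hat\varphi_j:=\varphi_j$ in the rest of that cell. Extend it by zero. For $C$ large the minimum is $\varphi_j$ near $\rho=L$, so $\hat\varphi_j$ is superharmonic in the cell. Its Laplacian has density $O(e^{-L})\sin\pi s$ on $\Gamma_j$, and agrees with that of $\varphi_j$ on the head cut.

\emph{Barriers.} Take constant thresholds $\theta_e^\pm$ of size at most $2^{O(k^2)}$. Write $\theta^\pm_j=\theta_e^\pm$ if $\Gamma_j$ is the tail cut of $e$, and $\theta^\pm_j=0$ for head cuts. Define recursively
\[
\xi_i^\pm:=\Big(\sum_{j\to i}w_{ij}\max\{\theta_j^\pm,\xi_j^\pm\}\pm\eps\Big)_+ .
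\]
These numbers are at most $2^{O(k^2)}$, so $\eps$ dominates the error terms coming from \eqref{eq:flux}. Hence
\[
Z^+:=\sum_iA_i\xi_i^+\varphi_i+\sum_{j\text{ tail}}A_j(\theta_j^+-\xi_j^+)_+\,\hat\varphi_j
\]
is superharmonic in $D$. It is nonnegative and Lipschitz with constant $e^{\poly}$, and $Z^+\ge A_j\theta_j^+\varphi_j$ on each gate.

Let $D'$ be the part of $D$ that precedes the segment $S=\{\rho=L\}$ after $\Gamma_o$. Call a tail cut $j\ne o$ \emph{active} if $\theta_j^->\xi_j^-$. Let $D''$ be $D'$ minus the closed discs bounded by the gates of the active cuts. Such a disc splits its cell in two; let $\mathbf 1_j$ be the indicator of the part next to the head cut. Put
\[
Z^-:=\sum_iA_i\xi_i^-\varphi_i-A_o\xi_o^-\hat\varphi_o+\sum_{j\text{ active}}A_j(\theta_j^--\xi_j^-)\,\mathbf 1_j\varphi_j .
\]
This function is subharmonic in $D''$. On a cut with $\xi_i^->0$ this follows from \eqref{eq:flux}. On a cut with $\xi_i^-=0$ it holds because $Z^-\ge0$ vanishes there. Also, $Z^-=0$ on $\partial D'$, and Lemma \ref{lem:trans} gives $Z^-\le A_j(\theta_j^-+\eps)\varphi_j$ on the removed circles.

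\emph{A rough bound.} Take $\theta_e^+=\max_{[-1,3]}\theta_e$. By \eqref{eq:z}, $z\preceq Z^+$ at all contact points and on $\partial D$. Apply \eqref{eq:local} in $D$, with $\varrho=r$ and $H=cY$, to $z-Z^+$ and to $-z$, each lowered by $e^{\poly}\eta$. We obtain $0\preceq z\preceq Z^+$ for $|y|\le1.8Y$. In particular $0\preceq z\preceq A_o\Xi\varphi_o$ on $S$, with $\Xi=2^{O(k^2)}$.

\emph{The sharp bound.} Fix $|y^0|\le1.6Y$ and take $H=e^L$. Since $Y\ge e^{2L}$, the thresholds vary by less than $\eps$ on $\mathcal Q$. Choose $\theta_e^\pm=\theta_e(t(y^0))\pm2\eps$ for $e\ne o$, and $\theta_o^+=\Xi$. By \eqref{eq:z} and the rough bound, $z\preceq Z^+$ on $\partial D'$ and at the contact points, while $Z^-\preceq z$ on $\partial D''$. Now \eqref{eq:local}, with $\varrho=R_1$, gives $Z^-\preceq z(\cdot,y^0)\preceq Z^+$ on $\Gamma_o$. There $Z^\pm=A_o\xi_o^\pm\sin\pi s$, and $|\xi_o^\pm-F(t(y^0))|\le2^{O(k^2)}\eps\le2^{-k}$.
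\end{proof}

\subsection{Reading the output}
Let $E$ be the cell after $\Gamma_o$, which contains the large chamber around the block. Put $z':=z-A_o\theta_o\varphi_o$ for $x\in E$. By \eqref{eq:z},
\begin{equation}\label{eq:zp}
|z'|\preceq0\ \text{ on }\partial E\setminus\Gamma_o,\qquad z'\succeq0\ \text{ on the gate of }o,\qquad z'\preceq0\ \text{ at contact points}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:contact}, part 1]
Use the circuit with output $F=F_0-T_m^2$, where $F_0$ is constant. Take $\theta_o=F_0-\frac12$, $Y=4^mr$, and a point gate $x_o$. Suppose that $t(y^0)\in(0,1)$ is an extremum of $T_m$. Then $F$ varies by at most $\frac18$ on a cube $\mathcal Q$ around $y^0$ with half-side $c2^mr$. We apply Proposition \ref{prop:real}, and \eqref{eq:local} in $E$. Note that $A_o\varphi_o\ge e^{-\poly}$ near $x_o$.

If $T_m(t(y^0))=0$, we obtain $z'(\cdot,y^0)\succeq\frac14A_o\varphi_o$. By \eqref{eq:zp}, there is no contact point $(x,y^0)$ with $|x-x_o|\le\eta$. If $T_m(t(y^0))=1$, there is a contact point in $\{|x-x_o|\le\eta\}\times\mathcal Q$. Otherwise all contact points in $E\times\mathcal Q$ would lie within $\eta$ of $\partial D$, and we would obtain $z'(\cdot,y^0)\preceq-\frac14A_o\varphi_o$, contradicting \eqref{eq:zp} at $x_o$.

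There is no contact for $\eta<|x-x_o|<\frac14$. So the spheres $\{y:T_m(t(y))=0\}$ separate at least $2^{m-2}$ components of $\Lambda$, while $g$ has degree $m^{O(1)}$. Finally, add $(R_0^2-|X|^2)/(2d)$ to $u$ and $g$ to make $f=0$, and rescale to $\Omega$.
\end{proof}

With a circular gate, the chamber detects whether $F$ exceeds $\theta_o$ anywhere in a long interval. This is an existential quantifier.

\begin{proposition}[deciding satisfiability]\label{prop:sat}
Use the circuit of Lemma \ref{lem:sat}, a circular gate, and $Y=2^{m(p+1)}r$. Let $x_*$ be the point with $|x_*|=r/2$ facing the exit of the corridor of $o$, and let $X_\alpha:=(x_*,Y\sqrt{1+t_\alpha}\,e_1)$. There is $\gamma\ge e^{-\poly}$ such that, on the unit ball around $X_\alpha$, we have $z'\le\gamma$ if $\alpha$ is unsatisfiable and $z'\ge3\gamma$ if it is satisfiable.
\end{proposition}
\begin{proof}
Let $\alpha$ be unsatisfiable. Then $F\le\theta_o-\frac13$ on a cube of half-side $c2^mr$ around the $y$-coordinate of $X_\alpha$. On that cube $z'\preceq0$ on $\Gamma_o$, by Proposition \ref{prop:real}. So \eqref{eq:zp} and \eqref{eq:local} give $z'\preceq0$ near $X_\alpha$.

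Let $\alpha$ be satisfiable, and let $E'$ be the part of $E$ beyond the disc bounded by the gate. By \eqref{eq:zp} and \eqref{eq:local}, $z'\succeq0$ in $E'$ for $|y|\le1.8Y$. There is a point $y^0$, within distance $r$ of the $y$-coordinate of $X_\alpha$, such that $F\ge\theta_o+\frac14$ on the cube of half-side $e^L$ around $y^0$. Apply \eqref{eq:local} in the rectangle $0<\rho<2L$ after $\Gamma_o$, whose far end lies in $E'$. Since $z'$ is superharmonic,
\[
z'(x,y^0)\succeq\tfrac18A_o\sin(\pi s)\sinh(\pi(2L-\rho))/\sinh(2\pi L).
\]
At $\rho=L+4$, $s=\frac12$, the right side is at least $e^{-\poly}$. The function $z'+e^{\poly}\eta$ is positive, and it is harmonic over the points of $E'$ at distance more than $\eta$ from $\partial E'$. A Harnack chain of $\poly$ balls leads from this point along the corridor, then to $(x_*,y^0)$ with geometrically growing radii, and then to $X_\alpha$. Hence $z'\succeq4\gamma$ near $X_\alpha$, with $\gamma\ge e^{-\poly}$ independent of $C_*$. It remains to take $C_*$ large.
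\end{proof}

\section{Obstacles with constant Laplacian}\label{sec:tree}

When $\Delta g=-1$ the preceding walls are not available. We use instead a binary tree of small charges on a line, and design their interaction exactly. The notation of this section is independent of the previous one. For a large even integer $n$, put
\[
J=\lfloor\log n\rfloor,\quad K=n^{J-1},\quad R=n^{10},\quad R_\pm=R\pm\log2,\quad \rho=e^{-R},\quad\eta=e^{-n^4},\quad B=e^{n^5}.
\]
Let $A_j=e^{-n^3(J+1-j)}$ for $1\le j\le J$. We write $U^\nu(x)=-\int\log|x-x'|\,d\nu(x')$, and $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial $P$.

\subsection{A tree of charges}
The nodes are the words $\alpha\in\{+,-\}^j$ with $0\le j\le J$. We write $j=|\alpha|$, and $\alpha'$ for the parent of $\alpha$. A node $\alpha\neq\emptyset$ sits at $x_\alpha:=\sum_{i\le j}\alpha_i\rho^{i-1}$ and carries the signal
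\[
c_\alpha(y):=\cos(n^{J-j}y+\phi_\alpha),\qquad\text{where }\phi_\emptyset=0,\quad\phi_{\alpha+}=\phi_\alpha/n,\quad\phi_{\alpha-}=\phi_{\alpha+}+\pi .
\]
Thus $c_{\alpha-}=-c_{\alpha+}$ and, since $n$ is even, $c_\alpha$ is the $n$th Chebyshev polynomial of $c_{\alpha\pm}$. We prescribe the potentials
\[
z_\emptyset:=0,\qquad z_\alpha:=A_jc_\alpha+A_{j-1}W(c_{\alpha'}),\qquad W(c):=c+\frac{R_-}2\Big(\frac c{R_+}+\frac cR-\frac{c^2}{2R^2}\Big),
\]
where the second term of $z_\alpha$ is omitted for $j=1$. For $j<J$ put
\[
S_\alpha:=\frac{z_{\alpha+}+z_{\alpha-}-2z_\alpha}{R_-},\qquad Q_{\alpha\pm}:=\frac{S_\alpha}2+\frac{A_{j+1}c_{\alpha\pm}}{R_+},
\]
and put $S_\alpha:=0$ for $j=J$. The charge of $\alpha\ne\emptyset$ is $q_\alpha:=Q_\alpha-S_\alpha$. Then $Q_\alpha$ is the total charge of the subtree rooted at $\alpha$, and all the charges add up to $S_\emptyset=0$.

Let $i$ be the length of the longest common prefix of $\alpha$ and $\beta$. Set $G_{\alpha\beta}=iR$ if one word is a prefix of the other, and $G_{\alpha\beta}=iR-\log2$ otherwise.

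\begin{lemma}[discrete potential]\label{lem:discrete}
We have $\sum_{\beta\ne\emptyset}G_{\alpha\beta}q_\beta=z_\alpha$. For $\alpha\ne\emptyset$, both $q_\alpha$ and $z_\alpha$ are polynomials in $c=c_\alpha$, of size $O(A_j)$ on the complex disc $|c|\le10$. On that disc, for $1\le j<J$,
\begin{equation}\label{eq:qz}
z_\alpha=A_j\big(c+O(e^{-n^3/2})\big),\qquad q_\alpha=A_j\Big(-\frac cR+\frac{c^2}{2R^2}+O(e^{-n^3/2})\Big).
\end{equation}
\end{lemma}
\begin{proof}
The difference $G_{\alpha\pm,\beta}-G_{\alpha\beta}$ equals $R$ on the subtree of $\alpha\pm$, equals $-\log2$ on that of $\alpha\mp$, and vanishes elsewhere. Moreover $RQ_{\alpha\pm}-Q_{\alpha\mp}\log2=z_{\alpha\pm}-z_\alpha$, as one sees by adding and subtracting these two equations. The first claim follows by induction from the root.

For $1\le j<J$ we have $z_{\alpha+}+z_{\alpha-}=2A_jW(c_\alpha)$. So the terms of $q_\alpha$ with the factor $A_j$ are $A_jc/R_+-2A_j(W(c)-c)/R_-$, which is the main term in \eqref{eq:qz}. For $j=J$ the only such term is $A_Jc/R_+$. The remaining terms of $q_\alpha$ and $z_\alpha$ are quadratic polynomials in the signals of the parent and grandparent, of size $O(A_{j-1})$. They have degree at most $2n^2$ in $c$. By Bernstein's inequality they are $O(A_{j-1}C^{n^2})$ on the disc.
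\end{proof}

The point of the design is that the charge and the potential of a node are functions of the same signal. This lets us realize each inner node by an external field that does not depend on $y$.

\begin{lemma}[one node]\label{lem:node}
For $\alpha\ne\emptyset$ and $|y|\le1$ there is a positive measure $\nu_{\alpha,y}$ on $[-15,15]$ whose mass is a constant plus $q_\alpha(y)$. There are also a polynomial $\Phi_\alpha(s,y)\ge\eta^2s^2$ of degree $O(n^4)$ and a constant $E_\alpha$ such that
\[
U^{\nu_{\alpha,y}}(s)+Rq_\alpha+z_\alpha+\Phi_\alpha(s,y)-E_\alpha\ \begin{cases}\ge-\eta&\text{for }|s|\le B,\\ \le\eta&\text{on }\supp\nu_{\alpha,y}.\end{cases}
\]
The quantities $\|\Phi_\alpha\|$ and $|E_\alpha|$, the density of $\nu_{\alpha,y}$, and the $\frac12$-H\"older constant of this density with respect to $y$ are at most $e^{O(n^4)}$.
\end{lemma}
\begin{proof}
Let $\omega_b$ be the arcsine law on $[-\sqrt b,\sqrt b]$. Its potential is $\log(2/\sqrt b)-\mathsf g(s/\sqrt b)$, where $\mathsf g(s)=\arccosh\max\{1,|s|\}$. Given a locally bounded function $p\ge0$ on $[0,\infty)$, put
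\[
\nu^b=\int_0^b\omega_\beta\,p(\beta)\,d\beta,\qquad V_p(s)=\int_0^\infty\mathsf g(s/\sqrt\beta)\,p(\beta)\,d\beta,\qquad \mathsf e(b)=\int_0^b\log\frac2{\sqrt\beta}\,p(\beta)\,d\beta .
\]
Then $U^{\nu^b}+V_p\ge\mathsf e(b)$, with equality on $[-\sqrt b,\sqrt b]$. The substitution $\beta=s^2\beta'$ shows that $V_p$ is a polynomial if $p$ is, and that $V_1=s^2$. The density of $\nu^b$ is $\int_{s^2}^bp(\beta)\,d\beta/(\pi\sqrt{\beta-s^2})$ for $s^2<b$. It is bounded, and $\frac12$-H\"older in $b$ uniformly in $s$.

If $\alpha$ is a leaf, take $p=1$ and $b=1+q_\alpha(y)$. By Lemma \ref{lem:discrete}, $\mathsf e(b)+Rq_\alpha+z_\alpha$ is a bounded holomorphic function of $y$ on $|\operatorname{Im}y|<1$. By Bernstein's theorem it is within $\eta$, on $[-1,1]$, of a polynomial $h(y)$ of degree $O(n^4)$. Take $\Phi_\alpha=s^2+C-h(y)$.

Now let $1\le j<J$. By \eqref{eq:qz},
\[
\vartheta(c):=-\frac{z_\alpha'(c)}{q_\alpha'(c)}-R=c+O(1/R)\qquad\text{for }|c|\le9 .
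\]
By Rouch\'e's theorem, the equation $\vartheta(c)=\log(2/\sqrt b)$ defines a holomorphic function $c(b)$ on a fixed complex neighborhood of $I=[4e^{-4},4e^4]$, and $c(I)\supset[-1,1]$. On that neighborhood,
\[
p_*(b):=\frac d{db}q_\alpha(c(b))=\frac{A_j}{2Rb}\big(1+O(1/R)\big).
\]
Applying Bernstein's theorem to $\sqrt{p_*}$, we find a real polynomial $P$ of degree $O(n^4)$ with $\|P\|\le e^{O(n^4)}$ and $|P^2-p_*|\le\eta^2$ on $I$. Let $p=p_*$ on $I$ and $p=P^2+\eta^2$ elsewhere. Put $\nu_{\alpha,y}=\nu^b$, where $c(b)=c_\alpha(y)$.

The mass of this measure is a constant plus $q_\alpha$. Moreover $d\mathsf e/dc=\vartheta q_\alpha'=-z_\alpha'-Rq_\alpha'$, so $E_\alpha:=\mathsf e(b)+Rq_\alpha+z_\alpha$ is constant. Take $\Phi_\alpha=V_{P^2+\eta^2}$. For $|s|\le B$ it differs from $V_p$ by at most $C\eta^2\log B\le\eta$.
\end{proof}

Define the \emph{windows} $I_\alpha:=x_\alpha+\rho^{j+1}[-B,B]$ for $\alpha\ne\emptyset$, and the \emph{probe window} $I_\emptyset:=3+\rho[-B,B]$.

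\begin{proposition}[an oscillating equilibrium]\label{prop:line}
Let $\kappa\in\{0,1\}$ and $a:=A_1\log2/R_+$. There are positive measures $\mu_y$, $|y|\le1$, supported in $\bigcup_{\alpha\ne\emptyset}I_\alpha$ and with a common mass $M\le e^{O(n^4)}$, a constant $E\le e^{O(n^4)}$, and a polynomial $\Phi(x,y)$ of degree at most $n^7/2$ with $\|\Phi\|\le e^{n^{17}}$, such that:
\begin{enumerate}[1.]
\item $U^{\mu_y}+\Phi-E$ is at least $-C\eta$ on each $I_\alpha$, $\alpha\ne\emptyset$, and at most $C\eta$ on $\supp\mu_y$;
\item $U^{\mu_y}+\Phi-E=a(2\kappa+\cos Ky)+s^2+O(\eta)$ at $x=3+\rho s\in I_\emptyset$;
\item $\Phi\ge B$ for all real $x$ outside the windows.
\end{enumerate}
The density of $\mu_y$ and its $\frac12$-H\"older constant in $y$ are at most $e^{n^{11}}$.
\end{proposition}
\begin{proof}
Let $\mu_y$ be the sum of the images of the $\nu_{\alpha,y}$ under $s\mapsto x_\alpha+\rho^{j+1}s$. Its mass is constant because the charges add up to zero. For distinct $\alpha,\beta\ne\emptyset$, $x\in I_\alpha$ and $x'\in I_\beta$, we have $-\log|x-x'|=G_{\alpha\beta}+O(\rho B)$. Since $G_{\alpha\alpha}=jR$, Lemma \ref{lem:discrete} gives, for $|s|\le B$,
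\[
U^{\mu_y}(x_\alpha+\rho^{j+1}s)=U^{\nu_{\alpha,y}}(s)+Rq_\alpha+z_\alpha+\text{const}+O(\eta).
\]
Since $Q_+=-Q_-=A_1\cos(Ky)/R_+$, on $I_\emptyset$ we have
\[
U^{\mu_y}=\text{const}-Q_+\log2-Q_-\log4+O(\eta)=\text{const}+a\cos Ky+O(\eta).
\]
All these constants are $e^{O(n^4)}$. Put $\Phi_\emptyset=s^2+2\kappa a$. After adding nonnegative constants to the $\Phi_\alpha$, assertions 1 and 2 hold on each window with $\Phi_\alpha(s,y)$ in place of $\Phi$, and with a common $E$. Also $\Phi_\alpha\ge2B$ for $|s|\ge B$.

It remains to glue these polynomials. We construct polynomials $P_\alpha\ge0$ in $y$ and in $\zeta=(x-x_\alpha)/\rho^j$, where $x_\emptyset=0$. They will satisfy
\[
\deg P_\alpha\le N_j:=9^{J-j}N_J,\qquad\|P_\alpha\|\le\rho^{-2N_j},\qquad\text{with }N_J=O(n^4).
\]
For a leaf take $P_\alpha(\zeta)=\Phi_\alpha(\zeta/\rho)$. For any other node, let $e=0$ if $\alpha\ne\emptyset$ and $e=3$ if $\alpha=\emptyset$. Let $l_{-1},l_1,l_e$ be the quadratic Lagrange basis for the points $-1,1,e$. With $N=N_{j+1}$, set
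\[
P_\alpha(\zeta):=\frac{(\zeta^2-1)^2(\zeta-e)^2}\rho+l_e(\zeta)^{4N}\Phi_\alpha\Big(\frac{\zeta-e}\rho\Big)+\sum_\pm l_{\pm1}(\zeta)^{4N}P_{\alpha\pm}\Big(\frac{\zeta\mp1}\rho\Big).
\]
Its degree is at most $9N$, and its norm is at most $C^N\rho^{-3N}$, as required.

Each window of the subtree lies within $\rho B$ of one of the three points. There the first term is $O(\rho B^2)$. The terms attached to the other two points are at most $(C\rho B)^{4N}\rho^{-2N}(C/\rho)^N\le\rho$. In the remaining term the Lagrange factor is $1+O(N\rho B)$. Each $\Phi_\beta$ is at most $e^{O(n^9)}$ on its window, so each step changes the values on the windows by less than $\rho^{1/2}$.

Now let $\zeta$ be outside the windows. If it is at distance at least $\rho^{1/3}$ from the three points, the first term exceeds $2B$. Otherwise $P_\alpha(\zeta)$ is at least $1-CN\rho^{1/3}$ times a value of $\Phi_\alpha$ or $P_{\alpha\pm}$ outside its own windows. By induction $P_\alpha\ge B$ there. Thus $\Phi:=P_\emptyset$ has all the stated properties, because $9^JN_J\le n^7/2$.
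\end{proof}

\subsection{Passage to the ball}
We now place the configuration on the radial lines through a sphere, so that $y$ becomes a slowly varying coordinate.

\begin{proposition}[lifting]\label{prop:lift}
For $\kappa\in\{0,1\}$ there is a polynomial $g$ of degree at most $n^7$, with $\Delta g=-1$, $g<0$ on $\partial\Omega$ and $\|g+X_d^2/2\|\le e^{-n^{25}}$, whose solution for $f=0$ satisfies $0\le u\le e^{-n^{25}}$ and $\Lambda\subset B_{0.6}$. Moreover:
\begin{enumerate}[1.]
\item if $\kappa=0$, then $\Lambda$ has at least $K/7$ components;
\item if $\kappa=1$, there are $\gamma\ge e^{-2n^{26}}$ and $\lceil K/4\rceil$ points, in order along a circle in $B_{0.6}$, at which $u-g-2\gamma$ is alternately at least $\gamma/2$ and at most $-\gamma/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell=e^{-n^{18}}$, let $\Sigma=\{\xi\in\R^{d-1}:|\xi|=\frac12\}$, and put $X(x,\xi)=((1+2\ell x)\xi,0)$. Let $G$ be the Green function of $\Omega$.

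\emph{The kernel.} Let $|x|,|x'|\le4$ and $|t|\le\ell$, and set $h^2=\ell^2(x-x')^2+t^2$. For a suitable constant multiple $d\xi'$ of the surface measure,
\begin{equation}\label{eq:ring}
\int_\Sigma G\big(X(x,\xi)+te_d,X(x',\xi')\big)\,d\xi'=\log\frac1h+C_0+O\Big(\ell\log\frac1h\Big).
\end{equation}
Indeed, the regular part of $G$ contributes a constant plus $O(\ell)$. The squared distance between the two points is $h^2+(1+O(\ell))|\xi-\xi'|^2$. So it suffices to consider $\mathcal I(h)=\int_\Sigma(h^2+|\xi-\xi'|^2)^{1-d/2}d\xi'$. The variable $\varrho=|\xi-\xi'|$ has density $(c+O(\varrho^2))\varrho^{d-3}$ near zero. Hence $h\mathcal I'(h)=-c'+O(h)$ with $c'>0$, and integration gives \eqref{eq:ring}.

\emph{The potential.} Let $\mu$ be the image of $d\mu_{\xi_1}(x)\,d\xi$ under $X$, and let $v$ be its Green potential. We claim that
\begin{equation}\label{eq:lift}
v(X(x,\xi))=U^{\mu_{\xi_1}}(x)+M\big(\log\tfrac1\ell+C_0\big)+O(\eta)\qquad\text{for }|x|\le4 .
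\end{equation}
By \eqref{eq:ring}, it suffices to bound the error made by replacing $\mu_{\xi_1'}$ with $\mu_{\xi_1}$ in the integral defining $v$. For $|\xi'-\xi|\le\sqrt\ell$ the densities differ by at most $e^{n^{11}}\ell^{1/4}$, which contributes $O(e^{n^{11}}\ell^{1/4}\log\frac1\ell)$. For the other $\xi'$, the two measures have the same mass and $G$ varies with $x'$ by $O(\ell|\xi-\xi'|^{1-d})$. This contributes $O(M\sqrt\ell)$, and \eqref{eq:lift} follows.

The measure $\mu$ has a surface density at most $Ce^{n^{11}}/\ell$ on $\{X_d=0\}$. Therefore $v$ is continuous and $|\partial_dv|\le e^{2n^{18}}$.

\emph{The obstacle.} Write $X=(X',t)$, let $\delta=e^{-n^{26}}$, and define
\[
\psi(X'):=E+M\big(\log\tfrac1\ell+C_0\big)-\Phi\Big(\frac{|X'|^2-\frac14}\ell,X_1\Big),\qquad H:=\sum_i\frac{(-t^2)^i}{(2i)!}\Delta^i\psi,\qquad\tilde g:=H-\frac{t^2}{2\delta}.
\]
The polynomial $H$ is harmonic, has degree at most $n^7$, and satisfies $\|H\|\le e^{2n^{25}}$. In particular $\tilde g\le\psi(X')-t^2/(4\delta)$ in $\overline\Omega$. For $|x|\le4$, the arguments of $\Phi$ at $X(x,\xi)$ are $(x,\xi_1)+O(\ell)$, and this shift changes $\Phi$ by $O(\eta)$.

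Let $\mathcal T_\alpha$ be the tube of points $X(x,\xi)+te_d$ with $x\in I_\alpha$, $\xi\in\Sigma$ and $|t|\le\delta^{1/3}$. From Proposition \ref{prop:line}, \eqref{eq:lift} and the bound on $\partial_dv$ we obtain:
\begin{itemize}
\item $\tilde g\le-1$ outside the tubes;
\item $v-\tilde g\ge-C\eta$ in $\mathcal T_\alpha$ for $\alpha\ne\emptyset$, and $v-\tilde g\le C\eta$ on $\supp\mu$;
\item $v-\tilde g\ge a(2\kappa+\cos K\xi_1)-C\eta$ in $\mathcal T_\emptyset$, with equality up to $O(\eta)$ at $X(3,\xi)$.
\end{itemize}
Let $\tilde u\ge0$ be the solution for $\tilde g$. Its contact set lies in the tubes. The function $v-\tilde u$ is subharmonic outside $\supp\mu$, so $\tilde u\ge v-C\eta$. We take $g=\delta\tilde g$ and $u=\delta\tilde u$, which satisfy the general assertions. Note that $a\ge e^{-2n^3J}$, which is much larger than $\eta$.

\emph{The case $\kappa=1$.} Here $v+C\eta$ is a nonnegative superharmonic majorant of $\tilde g$. Hence $|\tilde u-v|\le C\eta$, and
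\[
(u-g)(X(3,\xi))=\delta a(2+\cos K\xi_1)+O(\delta\eta).
\]
Take $\gamma=\delta a$, and let $\xi$ run along a great circle of $\Sigma$ through $\pm e_1/2$.

\emph{The case $\kappa=0$.} Since $\tilde u\ge v-C\eta$, there is no contact in $\mathcal T_\emptyset$ where $\cos K\xi_1=1$. So it suffices to find a contact point in the ball $\mathcal B$ of radius $\ell/2$ around each point $X_*=X(3,\xi)$ with $\cos K\xi_1=-1$.

Let $Z=\int_\Sigma G(\cdot,X(3,\xi'))\,d\xi'$. By \eqref{eq:ring}, $Z\ge Z_0:=\log\frac1\ell+R/2$ in $\mathcal T_\emptyset$, while the mean of $Z$ over $\mathcal B$ is at most $\log\frac1\ell+C\le(1-n^{-9})Z_0$. The function $v+C\eta+a\min\{1,Z/Z_0\}$ is a superharmonic majorant of $\tilde g$, hence of $\tilde u$. If $\mathcal B$ contained no contact point, $\tilde u-v$ would be harmonic in $\mathcal B$. The mean value property would then give
\[
a-C\eta\le(\tilde u-v)(X_*)\le C\eta+(1-n^{-9})a,
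\]
which is false for large $n$.
\end{proof}

Since $K\ge n^{\log n-2}$, the case $\kappa=0$ proves part 2 of Theorem \ref{thm:contact}.

\section{Lower bounds for approximation}\label{sec:lower}

\begin{lemma}[oscillation]\label{lem:osc}
Let $X_1,\dots,X_q$ lie in this order on a segment or circle whose $\varrho$-neighborhood has closure in $\Omega$. Suppose that, for every $|h|\le\varrho$, the values $w(X_i+h)$ are alternately at least $\gamma$ and at most $-\gamma$. If $q>3N^2$, then $\|w-v\|_{L^1(\Omega)}\ge c\gamma\varrho^d/q$ for all $v\in\calP_N$.
\end{lemma}
\begin{proof}
On a line or a circle, a polynomial of degree $N$ vanishes identically or has at most $2N$ zeros. So $v$ cannot alternate strictly in sign at the $q$ points $X_i+h$. Therefore $\sum_i|w-v|(X_i+h)\ge\gamma$ for every $|h|\le\varrho$. Integrate over $h$.
\end{proof}

We shall also use that $\calP_N$ is invariant under adding polynomials of degree at most $N$. Fix a cutoff $0\le\chi\le1$, of Gevrey order strictly between $1$ and $\sigma$, equal to one on $B_{0.8}$ and supported in $B_{0.9}$.

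\begin{proof}[Proof of Theorem \ref{thm:main}]
For each large $m$ consider two of the obstacles of Section \ref{sec:circuits}: the one with output $F_0-T_m^2$, and the one of Proposition \ref{prop:sat}. Multiply the data $(-1,g)$ by $\chi(\cdot/R_0)$. Transplant each problem, by translation and dilation, to its own ball of radius $cm^{-2}$. We take these balls disjoint and contained in $B_{1/2}$.

The transplanted data are cutoffs times polynomials of degree $\poly$ and size $e^{\poly}$. By Markov's inequality their derivatives of order $j$ are at most $e^{\poly}\,\poly^j\,j!^{\sigma'}$, with $\sigma'<\sigma$. So after multiplying each pair by a factor $e^{-\poly}$, the sums $\bar f$ and $\bar g$ of all the data are smooth, and $f:=\bar f+\Delta\bar g$ satisfies $\|f\|_\sigma\le1$.

Let $\bar u$ be the solution for $(\bar f,\bar g)$. Then $u=\bar u-\bar g$ is the solution for $(f,0)$. Since $\bar f,\bar g\le0$, we have $\bar g\le\bar u\le0$, so $\bar u$ vanishes outside the balls. In each ball, once the scaling is undone, $\bar u$ satisfies the hypotheses stated before \eqref{eq:z}. On the inner half of the ball, $\bar g$ is a polynomial of degree $\poly$ with coefficients at most $e^{\poly}$.

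For part 1, apply Proposition \ref{prop:real} to the sawtooth circuit, at the midpoint of $\Gamma_o$ and along the $y_1$-axis. It gives $2^m$ collinear points at which $\bar u$ minus a constant alternates in sign, with amplitude at least $e^{-\poly}$. Near these points there is no contact, so $|\nabla\bar u|\le e^{\poly}$. The alternation thus survives shifts of length $e^{-\poly}$. Given $N$, take the least $m$ with $2^m>3N^2$. Then $m=O(\log N)$, and the local degree of $\bar g$ is at most $N$. Lemma \ref{lem:osc} gives $\calE_N(f,0)\ge e^{-\poly}\ge\exp(-(\log N)^C)$.

For part 2, rescale Proposition \ref{prop:sat}. We obtain points $X_\alpha$, numbers $\gamma,\varrho\ge e^{-\poly}$, and a function $b(h)$ \emph{independent of $\alpha$}, with $|b|\le e^{\poly}$, such that for $|h|\le\varrho$
\[
\bar u(X_\alpha+h)-b(h)\ \begin{cases}\le\gamma&\text{if $\alpha$ is unsatisfiable,}\\ \ge3\gamma&\text{if $\alpha$ is satisfiable.}\end{cases}
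\]
Here we used that $\tau$ and $\varphi_o$ depend only on $x$. By hypothesis, some $v=v_{m'}$ with $m'=\poly$ satisfies $2^p\|u-v\|_{L^1}<\frac12\gamma|B_\varrho|$. Averaging over $h$, we find one shift with $\sum_\alpha|u-v|(X_\alpha+h)<\gamma/2$.

Hard-wire $\poly$ bits of $h$, $b(h)$, $\gamma$, the constants defining $X_\alpha$, and the local coefficients of $\bar g$. A circuit of size $\poly$ then computes $X_\alpha+h$ from $\alpha$, evaluates $v+\bar g-b(h)$ there within $\gamma/4$, and compares the result with $2\gamma$. It decides 3SAT on $m$ variables, so $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nondeg}]
Use Proposition \ref{prop:lift} with $\kappa=1$, and write $w^{(n)}=u-g$. This function is bounded and $0\le\Delta w^{(n)}\le1$, so it is Lipschitz in $B_{0.7}$, uniformly in $n$. Lemma \ref{lem:osc} therefore applies to $w^{(n)}-2\gamma$, with amplitude $\gamma/4$ and $\varrho=c\gamma$. If $K>12N^2$, it gives the lower bound $\exp(-n^{27})$.

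For part 1, take the least even $n$ with $K>12N^2$. Then $\log n\le C\sqrt{\log N}$, so $\deg g\le N$ and $\calE_N(0,g)\ge\eps_N$. The convergence in $\mathbb C^d$ follows from the bounds on the degree and on the coefficients.

For part 2, choose disjoint balls $\mathcal B_i\subset B_{1/2}$ with radii $r_i$ and centers $X^i\in\{X_d=0\}$. For even integers $n_i\ge1/r_i$ to be chosen, put in $\mathcal B_i$
\[
w_i:=r_i^2w^{(n_i)}\Big(\frac{X-X^i}{r_i}\Big),\qquad e_i:=w_i-\frac{X_d^2}2,\qquad\chi_i:=\chi\Big(\frac{X-X^i}{r_i}\Big),\qquad\Lambda_i:=\{w_i=0\}.
\]
Then $-\Delta e_i=\chi_{\Lambda_i}$. As $n_i\to\infty$ we have $e_i\to0$ uniformly, and testing with $\chi_i$ gives $|\Lambda_i|\to0$. Let $u_i$ be the Green potential of $\chi_{\Lambda_i}$ in $\Omega$, and let $g_i:=u_i-\chi_ie_i$.

The function $g_i$ is harmonic in $0.8\mathcal B_i$. Outside $0.6\mathcal B_i$ both $u_i$ and $e_i$ are harmonic, and $u_i$ extends harmonically across $\partial\Omega$. Interior estimates give $\|g_i\|_\sigma\to0$ as $n_i\to\infty$. Choose the $n_i$ so that $\sum_i\|g_i\|_\sigma$ is as small as desired, and put
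\[
g:=-\frac{X_d^2}2+\sum_ig_i,\qquad u:=\sum_iu_i .
\]
Then $-\Delta u=\sum_i\chi_{\Lambda_i}\ge0$, and
\[
u-g=\Big(1-\sum_i\chi_i\Big)\frac{X_d^2}2+\sum_i\chi_iw_i
\]
is nonnegative and vanishes on every $\Lambda_i$. So $u$ is the solution for $(0,g)$.

In $0.8\mathcal B_i$ we have $u-g=w_i$, and $g+X_d^2/2$ is bounded and harmonic. Hence, in $0.7\mathcal B_i$, $g$ is within $\exp(-cn_i^{27})$ of a polynomial of degree $n_i^{27}$. This error is negligible compared with the amplitude of the oscillation of $w_i$. Take $N=\lfloor(K/13)^{1/2}\rfloor$, with $K$ corresponding to $n_i$. Lemma \ref{lem:osc} then applies both to $u-g$ and to $u$ minus that polynomial, after subtracting a constant. It gives $\calE_N(0,g)\ge\exp(-n_i^{27})\ge\eps_N$ for all large $i$.
\end{proof}

\begin{remark}[scope]
These are asymptotic worst-case results, and they do not exclude high algebraic rates. For analytic data we have ruled out exponential rates that are uniform in the data, but not rates whose constants depend on one fixed analytic obstacle. Both constructions need two cross-sectional variables and a slow one, so they say nothing about $d=2$.
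\end{remark}

\begin{thebibliography}{99}
\bibitem{ABBB} G.~Acosta, E.~Bel\'en, F.~M. Bersetche, and J.~P. Borthagaray. A deep first-order system least squares method for the obstacle problem. arXiv:2508.19412, 2025.
\bibitem{BS} L.~Banz and A.~Schr\"oder. Biorthogonal basis functions in $hp$-adaptive FEM for elliptic obstacle problems. \emph{Comput. Math. Appl.}, 70, 2015.
\bibitem{BHR} F.~Brezzi, W.~W. Hager, and P.-A. Raviart. Error estimates for the finite element solution of variational inequalities. \emph{Numer. Math.}, 28, 1977.
\bibitem{BR} V.~S. Buyarov and E.~A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.}, 190, 1999.
\bibitem{Caffarelli} L.~A. Caffarelli. The regularity of free boundaries in higher dimensions. \emph{Acta Math.}, 139, 1977.
\bibitem{FY} X.~Fern\'andez-Real and H.~Yu. Global solutions to the thin obstacle problem with superquadratic growth. arXiv:2504.21492, 2025.
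\bibitem{FS} A.~Figalli and J.~Serra. On the fine structure of the free boundary for the classical obstacle problem. \emph{Invent. Math.}, 215, 2019.
\bibitem{Fuhrer} T.~F\"uhrer. First-order least-squares method for the obstacle problem. \emph{Numer. Math.}, 144, 2020.
\bibitem{GR} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proc. FOCS}, 2019.
\bibitem{Goldschlager} L.~M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News}, 9, 1977.
\bibitem{KL} R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform complexity classes. In \emph{Proc. STOC}, 1980.
\bibitem{KSZ} A.~Kawamura, F.~Steinberg, and M.~Ziegler. On the computational complexity of the Dirichlet problem for Poisson's equation. \emph{Math. Structures Comput. Sci.}, 27, 2017.
\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg. Regularity in free boundary problems. \emph{Ann. Scuola Norm. Sup. Pisa}, 4, 1977.
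\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An introduction to variational inequalities and their applications}. Academic Press, 1980.
\bibitem{LM} S.-Y. Lee and N.~G. Makarov. Topology of quadrature domains. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{MOPS} C.~Marcati, J.~A.~A. Opschoor, P.~C. Petersen, and C.~Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{OPS} J.~A.~A. Opschoor, P.~C. Petersen, and C.~Schwab. First order system least squares neural networks. arXiv:2409.20264, 2024.
\bibitem{OSZ} J.~A.~A. Opschoor, C.~Schwab, and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.}, 55, 2022.
\bibitem{Schaeffer} D.~G. Schaeffer. Some examples of singularities in a free boundary. \emph{Ann. Scuola Norm. Sup. Pisa}, 4, 1977.
\bibitem{Tamassia} R.~Tamassia. On embedding a graph in the grid with the minimum number of bends. \emph{SIAM J. Comput.}, 16, 1987.
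\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proc. COLT}, 2016.
\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}

\end{document}
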